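# A PROOF OF THE INTEGRAL ENVELOPE THEOREM FROM FATOU'S LEMMA

Claude

*Autonomous unpublished manuscript*

The main theorem of Milgrom and Segal (2002) concerns an objective that is absolutely continuous in a parameter, with a derivative bounded by one integrable function for all choices. It states that the value function, when finite, is absolutely continuous and that, if the objective is differentiable in the parameter and maximizers exist almost everywhere, the integral envelope formula holds. The standard proof rests on Lebesgue's theory of differentiation. This paper proves the whole theorem in about a page without that theory, using Fatou's lemma, the approximation of measurable sets by open sets, and bisection. The choice set and the selection of maximizers are arbitrary. A short proof is also given of the companion theorem on one-sided derivatives for equidifferentiable objectives with bounded slopes and attained maxima.

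KEYWORDS: Envelope theorem, value function, absolute continuity, Fatou's lemma, mechanism design.

## 1. INTRODUCTION

THE INTEGRAL ENVELOPE FORMULA recovers the value $V(t)=\sup_x f(x,t)$ of a maximization problem from the slopes $g(s)=f_t(x^*(s),s)$ of the objective at optimal choices:

$$V(t)=V(0)+\int_0^t g(s)\,ds.$$

Milgrom and Segal (2002, Theorem 2) established it for any choice set on which maximizers exist almost everywhere, provided that the functions $f(x,\cdot)$ are differentiable and absolutely continuous and their derivatives share an integrable bound. Their theorem is now the usual route to payoff equivalence in mechanism design.

Their argument is brief because it delegates the analysis to Lebesgue's theorem that an absolutely continuous function is differentiable almost everywhere and is the integral of its derivative. They apply that theorem first to $f(x,\cdot)$ and then to $V$. Its textbook proof passes through a covering lemma, the differentiability of monotone functions, the decomposition of functions of bounded variation, and the differentiation of indefinite integrals.[1]

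A second approach, due to Sinander (2022), integrates the payoffs $f(x^*(s+h),s)$ of small deviations before differentiating in $h$. It works with a weaker regularity hypothesis and uses uniform integrability and Vitali's convergence theorem. Liu (2026) shows, however, that these deviation payoffs need not be measurable. Liu's repair uses only dominated convergence, and is the closest predecessor of the present proof that I know. It assumes a common Lipschitz constant and the Borel measurability of $s\mapsto f(x^*(s),\cdot)$, so it does not cover the whole Milgrom–Segal theorem.

This paper proves the whole theorem without differentiating $V$ and without citing any theorem on differentiation. The simplification lies in the complete argument. A reader who takes Lebesgue's theorem for granted will still find fewer lines in the original proof, but the page of reasoning below replaces both those lines and the chapter of analysis behind them.

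The idea is clearest when $V$ is Lipschitz. Let $p(s)$ be the lower limit of the forward difference quotients of $V$ with step $1/n$, and let $q(s)$ be the upper limit of the backward ones. A decision maker can keep her choice when the parameter moves in either direction, so $p\ge g\ge q$. Yet forward and backward increments add up to the same total change in $V$. Fatou's lemma therefore gives

$$V(t)-V(0)\ \ge\ \int_0^t p\ \ge\ \int_0^t q\ \ge\ V(t)-V(0).$$

Equality holds throughout, so $p=g=q$ almost everywhere. This proves the measurability of $g$ and the formula at once. For a general integrable bound, we run the same argument on $B+V$ and $B-V$, where $B$ increases fast enough to make both functions monotone. Since $B$ cancels at the end, a very crude choice will do.[2]

Section 2 gives the proof, followed by a short proof of Milgrom and Segal's theorem on one-sided derivatives. Section 3 records two applications, and Section 4 concludes.

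---

[1] See Royden (1988, Chapter 5). López Pouso (2012) gives an elementary proof of the integral representation, but takes the existence almost everywhere and the integrability of the derivative as known.

[2] The individual tools are old. Inequality (2) below and the passage of an increment bound to the supremum are Milgrom and Segal's. Applying Fatou's lemma to difference quotients is the classical way to bound the integral of a monotone function's derivative (Royden (1988, Chapter 5)). The function $\beta$ below is a rough form of the Vitali–Carathéodory majorant, which Rudin (1987, Theorems 2.25 and 7.21) uses to integrate derivatives. The bisection argument is Cousin's lemma, applied to absolutely continuous functions in a similar way by Botsko (1989) and Gordon (1998). The contribution here is their combination, in which a forward and a backward estimate force each other to be equalities.

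## 2. GENERAL RESULTS

Fix a nonempty set $X$ and a function $f:X\times[0,1]\to\mathbb R$, and put

$$V(t)=\sup_{x\in X}f(x,t),\qquad X^*(t)=\{x\in X: f(x,t)=V(t)\}.\tag{1}$$

As is implicit in the original theorem, $V$ is taken to be finite.[3] We write $f_t$ for the partial derivative in the parameter and $m$ for Lebesgue measure. The increment of a function $F$ over $I=[r,t]$ is $\Delta_I F=F(t)-F(r)$. An "interval" is a closed, nondegenerate subinterval of $[0,1]$.

Optimality enters only through the following immediate consequence of (1):

$$V(r)-V(s)\ \ge\ f(x,r)-f(x,s)\qquad\text{for } x\in X^*(s),\ r\in[0,1].\tag{2}$$

The first result is Theorem 2 of Milgrom and Segal (2002). In its second part they assume that every $f(x,\cdot)$ is differentiable; we need only the derivatives that appear in the formula.

**THEOREM 1:** *Let $b:[0,1]\to\mathbb R_+$ be integrable. For each $x\in X$, let $f(x,\cdot)$ be absolutely continuous, with a derivative satisfying $|f_t(x,t)|\le b(t)$ for all $t$ outside a null set, which may depend on $x$.*

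(i) *The function $V$ is absolutely continuous.*

(ii) *If, for almost every $s$, $x^*(s)\in X^*(s)$ and $g(s)=f_t(x^*(s),s)$ exists, then $g$ is Lebesgue integrable and*

$$V(t)=V(0)+\int_0^t g(s)\,ds\qquad\text{for all }t\in[0,1].\tag{3}$$

**PROOF:** *Step 1: Enlarging the bound.* For $k=0,1,2,\dots$, choose an open set $U_k\supset\{b\ge k\}$ with $m(U_k)\le m\{b\ge k\}+2^{-k}$. Define

$$\beta=\sum_{k\ge0}\mathbf 1_{U_k},\qquad B(t)=\int_0^t\beta .$$

Then $\beta\ge\lfloor b\rfloor+1>b$ on $[0,1]$, and $\int_0^1\beta\le\sum_k m(U_k)\le\int_0^1 b+3$. Thus $\beta$ is finite almost everywhere and $B$ is absolutely continuous.[4] If $\beta(s)<\infty$, the finitely many $U_k$ that contain $s$ intersect in a neighborhood of $s$ on which $\beta\ge\beta(s)$. For such $s$,

$$\Delta_I B\ \ge\ \beta(s)\,m(I)\qquad\text{for all sufficiently short intervals } I\ni s.\tag{4}$$

*Step 2: Absolute continuity.* Fix $x\in X$ and $\varepsilon>0$. Write $F=f(x,\cdot)$, and let $\delta$ correspond to $\varepsilon$ in the definition of its absolute continuity. Choose an open set $U$ with $m(U)<\delta$ outside which $F'$ exists and $|F'|<\beta<\infty$. Call an interval $I$ *good* if $I\subset U$ or $|\Delta_I F|\le\Delta_I B$.

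Every sufficiently short interval $I$ containing a given point $s$ is good. This is clear if $s\in U$. Otherwise $|F(r)-F(s)|\le\beta(s)|r-s|$ for $r$ near $s$, so $|\Delta_I F|\le\beta(s)m(I)\le\Delta_I B$ by (4).

Hence every interval $J$ can be cut into finitely many good ones. If it could not, neither could one of its halves, and repeated halving would give nested intervals, none of them good, shrinking to a point. The pieces inside $U$ have total length less than $\delta$, so summing over all the pieces gives $|\Delta_J F|\le\Delta_J B+\varepsilon$.

Since $\varepsilon$ was arbitrary, $f(x,t)\le f(x,r)+|B(t)-B(r)|$ for all $x,r,t$. Taking suprema over $x$ and interchanging $r$ and $t$, we obtain

$$|V(t)-V(r)|\ \le\ |B(t)-B(r)|,\tag{5}$$

which proves (i).

*Step 3: The formula.* By (5), $G=B+V$ and $H=B-V$ are continuous and nondecreasing. Extend them continuously by constants outside $[0,1]$, and define the nonnegative measurable functions

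$$P(s)=\liminf_{n\to\infty} n\big[G(s+\tfrac1n)-G(s)\big],\qquad Q(s)=\liminf_{n\to\infty} n\big[H(s)-H(s-\tfrac1n)\big].$$

By continuity,

$$\int_0^t n\big[G(s+\tfrac1n)-G(s)\big]\,ds=n\int_t^{t+1/n}G-n\int_0^{1/n}G\ \longrightarrow\ G(t)-G(0),$$

and likewise for the backward quotients of $H$. Fatou's lemma[5] gives

$$\int_0^t P\le B(t)+[V(t)-V(0)],\qquad \int_0^t Q\le B(t)-[V(t)-V(0)].\tag{6}$$

On the other hand, (4) and (2), with $x=x^*(s)$ and $r=s\pm1/n$, give

$$P\ge\beta+g,\qquad Q\ge\beta-g\qquad\text{almost everywhere.}\tag{7}$$

Adding the inequalities in (7), and then those in (6), yields

$$2B(t)\ \le\ \int_0^t(P+Q)\ \le\ 2B(t)\qquad\text{for all }t.$$

So (6) holds with equality, and (7) holds with equality almost everywhere. In particular, $g$ agrees almost everywhere with the integrable function $P-\beta$, and the first equality in (6) is (3). *Q.E.D.*

No measurability of $x^*$ or $g$ was assumed. The function $g$ drops out when the inequalities in (7) are added, and it is integrated only after it has been identified with $P-\beta$.

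The following example shows why Step 1 lets the proof bypass Lebesgue's theory.

**EXAMPLE 1:** Let $b$ be the indicator of a closed, nowhere dense set $K\subset[0,1]$ of positive measure. Every interval satisfies $\int_I b=m(K\cap I)<m(I)$. With $b$ in place of $\beta$, inequality (4) would therefore fail at every point of $K$. To recover it even in the limit, almost everywhere, is to prove Lebesgue's density theorem for $K$. For $\beta$, it holds simply because a finite intersection of open sets is open. The excess of $\beta$ over $b$ is harmless, since it enters (6) and (7) alike.

We turn to Theorem 3 of Milgrom and Segal (2002). The family $\{f(x,\cdot)\}_{x\in X}$ is called *equidifferentiable* at $t_0$ if

$$f(x,t_0+h)=f(x,t_0)+f_t(x,t_0)\,h+o(|h|)\qquad\text{uniformly in }x.\tag{8}$$

The original proof compares iterated upper and lower limits. These can be avoided by noticing that $V$ agrees with a convex function to first order.[6]

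**THEOREM 2:** *Assume (8), $\sup_x|f_t(x,t_0)|<\infty$, and $x^*(t)\in X^*(t)$ for all $t$. Then $V$ has a right derivative at $t_0$ if $t_0<1$ and a left derivative if $t_0>0$, given by*

$$V'(t_0\pm)=\lim_{t\to t_0\pm}f_t(x^*(t),t_0).\tag{9}$$

*For interior $t_0$, differentiability of $V$ at $t_0$ is equivalent to continuity of $t\mapsto f_t(x^*(t),t_0)$ at $t_0$.*

**PROOF:** The function $C(h)=\sup_x[f(x,t_0)+f_t(x,t_0)h]$ is finite and convex on $\mathbb R$, so it has finite one-sided derivatives at $0$. We have $C(0)=V(t_0)$ and, by (8), $V(t_0+h)=C(h)+o(|h|)$. Thus $V$ has the same one-sided derivatives at $t_0$.

Put $a(h)=f_t(x^*(t_0+h),t_0)$. Applying (2) at $s=t_0+h$, and then (8), gives

$$V(t_0+h)-V(t_0)\le a(h)h+o(|h|),$$

$$V(t_0+2h)-V(t_0+h)\ge a(h)h+o(|h|).$$

As $h\to0$ from one side, both left-hand sides equal $dh+o(|h|)$, where $d$ is the derivative of $V$ on that side. Hence $a(h)\to d$, which is (9).

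For interior $t_0$, inequality (2) at $s=t_0$ gives $V'(t_0-)\le a(0)\le V'(t_0+)$. The two limits in (9) therefore coincide exactly when both equal $a(0)$. *Q.E.D.*

---

[3] Under the hypotheses of Theorem 1, the bound on $f$ just before (5) shows that $V$ is finite everywhere if it is finite at one point. Finiteness is thus automatic when a maximizer exists for some parameter value.

[4] Explicitly, $\int_E\beta\le N\,m(E)+\sum_{k\ge N}m(U_k)$ for every measurable set $E$ and every $N$.

[5] For nonnegative measurable functions $\varphi_n$, $\int\liminf_n\varphi_n\le\liminf_n\int\varphi_n$.

[6] Treating the supremum as a convex, Lipschitz functional of the objective is standard in sensitivity analysis; see Bonnans and Shapiro (2000). For its directional differentiability over arbitrary index sets, see Cárcamo, Rodríguez, and Cuevas (2019).

## 3. APPLICATIONS

Neither conclusion in this section is claimed as new. The first shows how little smoothness Step 3 uses, and the second shows how much analysis Theorem 1 contains.

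### 3.1. *Mechanism Design*

An agent of type $t\in[0,1]$ obtains utility $u(z,t)+w$ from a decision $z$ and a transfer $w$. A mechanism $(z(\cdot),w(\cdot))$ is incentive compatible if, for every $t$, the report $r=t$ maximizes $u(z(r),t)+w(r)$. Call a real number $\gamma$ a *local subgradient* of a function $F$ at $s$ if

$$F(s+h)\ge F(s)+\gamma h+o(|h|)\qquad\text{as }h\to0.$$

Derivatives are local subgradients, and so are the subgradients of a convex function at a kink.

**COROLLARY 1:** *Let $b$ be integrable, and let each $u(z,\cdot)$ be absolutely continuous with $|u_t(z,\cdot)|\le b$ almost everywhere. Let $(z(\cdot),w(\cdot))$ be incentive compatible, and suppose that $g(s)$ is a local subgradient of $u(z(s),\cdot)$ at $s$ for almost every $s$. Then $g$ is integrable and, for all $t$,*

$$w(t)=w(0)+u(z(0),0)-u(z(t),t)+\int_0^t g(s)\,ds.$$

**PROOF:** Take $X=[0,1]$, $f(r,t)=u(z(r),t)+w(r)$, and $x^*(s)=s$. The proof of Theorem 1 uses the definition of $g$ only to obtain (7), and the subgradient inequality suffices for that. Hence (3) holds with $V(t)=u(z(t),t)+w(t)$. *Q.E.D.*

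Under these assumptions, the decision rule determines transfers up to a constant. Krishna and Maenner (2001) obtain payoff equivalence for convex utilities, and Carbajal and Ely (2013) study nondifferentiable utilities for which it can fail.

### 3.2. *Problems with a Single Choice*

**COROLLARY 2:** *If $F:[0,1]\to\mathbb R$ is absolutely continuous, and $F'$ exists almost everywhere and is integrable, then $F(t)=F(0)+\int_0^tF'$ for all $t$.*

**PROOF:** Apply Theorem 1 with $X$ a singleton, $f(x,\cdot)=F$, and $b=|F'|$, setting $b=0$ where $F'$ does not exist. *Q.E.D.*

Thus this form of the fundamental theorem of calculus is a consequence of the proof above rather than an input to it.

## 4. CONCLUSION

The usual derivation of the envelope formula first shows that the value function has a derivative almost everywhere and then uses optimality to identify it. The first task is the hard one, because it is carried out for arbitrary absolutely continuous functions. Optimality makes it unnecessary. At almost every parameter value, one number bounds the forward slopes of the value function from below and its backward slopes from above. Under an integrable bound, Fatou's lemma shows that this number integrates to the change in value.
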